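# How Much Must Normalization Amplify Poisoning Attacks on Range Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Range query protocols under Local Differential Privacy (LDP) usually turn their noisy estimates into probability distributions with Norm-Sub. Liao et al. found that this step amplifies poisoning attacks. We ask whether the fault lies with Norm-Sub or with normalization itself. Define the *amplification* of a normalizer as the largest factor by which it can magnify a change in the range responses. On a grid with $k$ cells, Norm-Sub has amplification $\Theta(k)$. **On a grid of side $c$, the least possible amplification is exactly $1$ in one dimension, $(\log c)^{1-o(1)}$ in two dimensions, and $c^{\Theta(1)}$ in every fixed dimension $d\ge3$.** The lower bounds hold for all normalizers, regardless of running time. The upper bounds in one and two dimensions come from near-linear-time algorithms. They also give a one-pass replacement for the iterative post-processing of the HDG protocol.

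## 1 Introduction

An LDP server receives randomized reports, so its raw frequency estimates may be negative and need not sum to one. The range query protocols AHEAD [2] and HDG [3] repair them with Norm-Sub [4]. Liao et al. [1] showed that fake users can exploit this repair to gain influence over a target range.

A protocol designer will then ask what to use instead. *Can the server output a valid distribution without increasing the attacker's influence? If not, how large must the increase be?* There are three difficulties.

- Norm-Sub is already a contraction in the Euclidean norm. The problem appears only in the norm defined by range queries.
- In two dimensions, a monotone cumulative function can still give a rectangle negative mass. One-dimensional repairs therefore do not extend directly.
- A lower bound must cover arbitrary nonlinear rules, which may adapt to the data.

Our contributions are as follows.

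- We show that Norm-Sub has amplification linear in the number of cells. Every rule that treats equal estimates equally is as bad, up to a constant.
- We prove that amplification is unavoidable in two dimensions and is polynomial in three.
- We give an optimal normalizer in one dimension, and a nearly optimal one in two dimensions that can also enforce HDG's consistency constraints.

| Grid | Norm-Sub | Every normalizer | Achievable |
|---|---|---|---|
| $[c]$ | $\Theta(c)$ | $\ge1$ | $1$ |
| $[c]^2$ | $\Theta(c^2)$ | $\Omega(\log c/\log\log c)$ | $4\lceil\log_2c\rceil+2$ |
| $[c]\times[c']$, $c'\ge c^{\log\log c}$ | $\Theta(cc')$ | $\Omega(\log c)$ | $4\lceil\log_2c\rceil+2$ |
| $[c]^d$, $d\ge3$ | $\Theta(c^d)$ | $\ge c^{1/8-o(1)}$ | $2^dc^{d/2}$ |

The main results are the two-dimensional algorithm and the lower bounds for $d\ge2$. We do not close the $\log\log c$ gap for square grids, and we do not determine the exponent for $d\ge3$.

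## 2 Related Work

**Poisoning LDP Protocols.** Cao et al. [5] introduced targeted attacks on frequency estimation. Cheu et al. [6] and Acharya et al. [7] proved lower bounds on estimation error under manipulation; see [8] for a survey. The closest work is [1], which attacks particular range query protocols and identifies Norm-Sub as an amplifier. We optimize over all normalizers.

**The Cost of Nonnegativity.** Wang et al. [4] compare normalizers for accuracy, and Zhu et al. [9] study the bias of projections. Abowd et al. [10] prove that nonnegative private outputs force a trade-off between the errors of point queries and of their sum. Those results concern error, whereas ours concern sensitivity to changed reports.

**Shape-Enforcing Operators.** Chen et al. [11] construct sup-norm contractions that enforce monotonicity, convexity and related shapes. Our one-dimensional algorithm is a simple operator of this kind, based on the principle of Crandall and Tartar [12]. Our lower bounds imply that no such contraction exists for multivariate distribution functions on large grids. For $d\ge2$, we know of no earlier bounds beyond the trivial lower bound $1$ and the generic least-squares bound in Proposition 2.

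**Techniques.** Averaging a Lipschitz retraction to obtain a linear operator goes back to Lindenstrauss [13]. We adapt this idea to the simplex. Our two-dimensional lower bound was suggested by Temlyakov's theorem that hyperbolic crosses have no uniformly bounded de la Vallée Poussin kernels; see [14]. The last step of the three-dimensional bound is a standard projection-constant argument using a Kashin-type embedding [15].

## 3 Background

### 3.1 Range Queries

Write $[c]=\{0,\dots,c-1\}$. A *grid* is $\mathcal G=[c_1]\times\dots\times[c_d]$, with $k=|\mathcal G|\ge2$ cells. A *range* is a product of intervals. For an array $f\in\mathbb R^{\mathcal G}$, the *response* to a range $R$ is $f(R)=\sum_{z\in R}f(z)$. The *range norm* is
$$\|f\|=\max_R|f(R)|.$$
The *cumulative function* is $\bar f(z)=\sum_{z'\le z}f(z')$, with the coordinatewise order. The map $f\mapsto\bar f$ is a linear bijection. Inclusion–exclusion gives
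$$\|\bar f\|_\infty\le\|f\|\le2^d\|\bar f\|_\infty.\tag{1}$$
We write $\delta_z$ for the unit mass at $z$ and $\Delta$ for the set of probability distributions on $\mathcal G$.

### 3.2 Normalization

**Definition 1.** A *normalizer* is a map $\Phi:\mathbb R^{\mathcal G}\to\Delta$ with $\Phi(p)=p$ for every $p\in\Delta$.

Norm-Sub outputs $\max(f(z)-\theta,0)$, with $\theta$ chosen so that the total is one. It is the Euclidean projection onto $\Delta$. AHEAD applies it to each tree layer, and HDG applies it to each 1-D and 2-D grid.

## 4 Threat Model

**Attack Knowledge and Capability.** The attacker knows $\Phi$ and the raw estimate $f$. Fake reports change $f$ to $f'$. Without normalization, the largest effect on a response would be $\|f'-f\|$.

**Attack Goal.** The attacker wants some normalized response to move much further than this.

**Definition 2.** The *amplification* of $\Phi$ is
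$$A(\Phi)=\sup_{f\ne f'}\frac{\|\Phi(f)-\Phi(f')\|}{\|f-f'\|}.$$
We write $A^*(c_1,\dots,c_d)$ for its infimum over all normalizers.

Always $A(\Phi)\ge1$, since $\Phi$ fixes $\Delta$. Liao et al. measure an attack by its *efficiency*, the change in a response divided by the fraction $\rho$ of fake users. If the raw efficiency is at most $\mathcal E$ in absolute value on every range, the normalized efficiency is at most $A(\Phi)\mathcal E$.

**Note.** Amplification is a worst-case measure of influence. Our general lower bounds do not concern distance to the true distribution, which a nearest point of $\Delta$ in the range norm at most doubles. They also do not cover smoothing rules that alter valid distributions. They do apply to the expected responses of a randomized normalizer, because its mean is a normalizer.

## 5 Attacks

### 5.1 Strawman Normalizers

Call $\Phi$ *tie-preserving* if cells with equal inputs receive equal outputs. Examples are Norm-Sub, clipping followed by rescaling, and every normalizer that commutes with permutations of the cells.

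**Theorem 1.** *Let $c_1\ge3$. For every tie-preserving normalizer $\Phi$ there are $p\in\Delta$ and $f\ne p$ with*
$$\|\Phi(f)-p\|\ge\frac k{10}\,\|f-p\|.$$
*The amplification of Norm-Sub lies between $k/10$ and $k/2$.*

The attack adds a checkerboard to an empty region. Its positive and negative cells cancel in the raw responses, but only the positive ones survive normalization. The proof is in Appendix A.

### 5.2 Main Idea

Consider raw estimates near a distribution with support $S$. A normalizer must reproduce small movements of mass within $S$, because they give valid distributions. It cannot reproduce noise in a large range that avoids $S$, because its output there is nonnegative and has small total mass. The following lemma, proved in Appendix B, transfers both requirements to one linear operator.

**Lemma 1.** *Let $\Phi$ be a normalizer that is $A$-Lipschitz in the range norm on a neighborhood of $\Delta$, and put $\lambda=2A+1$. Fix a nonempty $S\subseteq\mathcal G$ and arrays $g_1,\dots,g_N$. Let $\xi_1,\dots,\xi_N$ be independent with density $e^{-|t|}/2$. Put $\sigma_i=\operatorname{sgn}\xi_i$ and $Z=\sum_i\xi_ig_i$. Then there are a linear operator $T$ and a random array $W=W(\xi)$ such that:*

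1. *$\|Tf\|\le\lambda\|f\|$ for all $f$, and $Tv=v$ for all $v$ supported on $S$;*
2. *$W\ge0$ outside $S$, and $\|W\|\le\lambda\|Z\|$;*
3. *$Tg_i=\mathbb E[\sigma_iW]$ for every $i$.*

It remains to find supports $S$ that force $T$ to have large norm.

### 5.3 Attacking 2-D Grids

We place $S$ at the corners of tiles with about $L$ different aspect ratios. The tiles containing a given cell form a staircase. Raising the cumulative function by $1$ on this staircase changes every raw response by $O(1)$. After $T$ is applied, each aspect ratio contributes about $1/2$ at that cell, on average over cells.

**Theorem 2.** *For $16\le c\le c'$,*
$$A^*(c,c')=\Omega\left(\min\left\{\log c,\ \frac{\log c'}{\log\log c'}\right\}\right).$$

The proof is in Appendix C.

### 5.4 Attacking 3-D Grids

A third coordinate lets us repeat one planar support in many layers. This forces $T$ to nearly vanish off that support. Repeating the pattern within each layer also forces its row and column sums to nearly vanish. We choose the pattern to consist of $m$ interleaved cycles. Then $T$ behaves like a projection onto an $m$-dimensional space, and the interleaving forces its norm to be $\Omega(\sqrt m)$.

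**Theorem 3.** *For the grid $[c]^d$ with $d\ge3$,*
$$A^*(c,\dots,c)=\Omega\big(c^{1/8}/\log^{1/4}c\big).$$

The proof is in Appendix D.

**Practical Considerations.** These perturbations can be produced by fake users in an $\epsilon$-LDP protocol. Assign $n$ users to each cell $z$. Each reports whether their value is at most $z$, flipping the answer with probability $q=1/(e^\epsilon+1)$. If $b_z$ ones arrive, the server sets
$$\bar f(z)=\frac{b_z/n-q}{1-2q}.$$
An attacker who controls one user per group has $\rho=1/n$. Such an attacker changes raw responses by at most $2^d\eta$, where $\eta=\rho/(1-2q)$.

**Proposition 1.** *Let $a$ be the lower bound of Theorem 2 or 3 for the grid. For every continuous normalizer and all large $n$, there are reports on which changing at most one bit per group changes a normalized response by $\Omega(a\eta)$.*

The proof is in Appendix E. We do not claim that these reports are typical.

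## 6 Defense

### 6.1 Normalizing 1-D Grids

**Algorithm $\Phi_1$.** Put $F_x=f([0,x))$ for $0\le x\le c$. Define
$$G_0=\min\{F_0,\dots,F_{c-1},F_c-1\},\qquad G_x=\min\{G_0+1,F_x,\dots,F_c\}\quad(x\ge1).$$
Give cell $x$ the mass $G_{x+1}-G_x$.

**Theorem 4.** *$\Phi_1$ is a normalizer with amplification $1$. It runs in $O(c)$ time.*

### 6.2 Normalizing 2-D Grids

We split vertical strips in half recursively. Losing a constant factor at each level would give a polynomial bound. To avoid this, we compute each splitting rule from the raw estimate alone, and choose it so that it never magnifies changes inherited from earlier levels. The losses then add.

**Algorithm $\Phi_2$.** On $[c]\times[c']$, construct functions $G_0,\dots,G_c$ on $\{0,\dots,c'\}$ as follows.

1. Set $G_0=0$. Apply $\Phi_1$ to the second marginal of $f$, and let $G_c(y)$ be the resulting mass of $[0,y)$.
2. Start with $(l,r)=(0,c)$. If $r-l\ge2$, let $m=\lfloor(l+r)/2\rfloor$. For $0\le t\le c'$ put
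$$\alpha_t=f([l,m)\times[0,t)),\qquad\beta_t=f([m,r)\times[0,t)).$$
Set
$$G_m(y)=\min_{0\le t\le c'}\max\{G_l(y)+\alpha_t,\ G_r(y)-\beta_t\},\tag{2}$$
and recurse on $(l,m)$ and $(m,r)$.
3. Give cell $(x,y)$ the mass $G_{x+1}(y+1)-G_{x+1}(y)-G_x(y+1)+G_x(y)$.

**Theorem 5.** *$\Phi_2$ is a normalizer with amplification at most $4\lceil\log_2c\rceil+2$, for every $c'$. It runs in $O(k\log k)$ time.*

Theorems 4 and 5 are proved in Appendix F.

### 6.3 Consistency Across Grids

HDG keeps a 1-D grid with $g_1$ cells for each attribute and a $g_2\times g_2$ grid for each pair of attributes, where $g_2$ divides $g_1$. Call this family *valid* if every grid is a distribution and the marginals of each 2-D grid equal the corresponding coarsened 1-D grids. HDG approaches validity by alternating Norm-Sub with a consistency step.

**Theorem 6.** *A one-pass algorithm maps every family of raw grids to a valid family and fixes every valid family. If each raw grid changes by at most $\eta$ in range norm, each output grid changes by at most $(48\lceil\log_2g_2\rceil+32)\eta$, for any number of attributes.*

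### 6.4 Higher Dimensions

**Proposition 2.** *The normalizer $f\mapsto\arg\min_{p\in\Delta}\|\bar p-\bar f\|_2$ has amplification at most $2^d\sqrt k$.*

Theorem 6 and Proposition 2 are proved in Appendix G.

**Practical Considerations.** On a line of $1024$ cells, Appendix A shows that Norm-Sub has amplification above $170$, against $1$ for $\Phi_1$. On a $64\times64$ grid it has amplification at least $672$, against at most $26$ for $\Phi_2$. On very coarse grids our bound for $\Phi_2$ gives no improvement. These guarantees also do not reduce the influence that fake users already have on the raw estimate.

## 7 Conclusion

The amplification observed by Liao et al. can be removed entirely in one dimension. In two dimensions it can be made logarithmic but not bounded. In three or more, every normalizer amplifies some perturbation by a polynomial factor. Open problems include the exact order on square 2-D grids, the exponent for $d\ge3$, and the average amplification under the noise of a given protocol.

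## Appendix A: Proof of Theorem 1

Let $t=\lfloor c_1/3\rfloor$. Let $R_1$ and $R_2$ consist of the cells whose first coordinate lies in $[0,t)$ and $[t,3t)$, respectively. Then $|R_1|\ge k/5$.

Let $p$ be uniform on $R_1$ and put $\eta=1/|R_1|$. Obtain $f$ from $p$ by adding $\eta(-1)^{z_1+\dots+z_d}$ at each $z\in R_2$. A range sum of these signs is a product of numbers in $\{-1,0,1\}$, so $\|f-p\|=\eta$.

The array $f$ equals $\eta$ on $R_1$ and on $|R_1|$ further cells. All these cells receive the same output, so $\Phi(f)(R_1)\le1/2$. Since $p(R_1)=1$, the ratio is at least $|R_1|/2\ge k/10$.

For Norm-Sub, put $u=\Phi(f)-\Phi(f')$. Its entries sum to zero, and Euclidean projection is a contraction. Hence
$$\|u\|\le\tfrac12\|u\|_1\le\tfrac{\sqrt k}2\|u\|_2\le\tfrac{\sqrt k}2\|f-f'\|_2\le\tfrac k2\|f-f'\|.\qquad\square$$

## Appendix B: Proof of Lemma 1

Fix $o\in S$ and write $f^\circ=f-f(\mathcal G)\delta_o$, so that $\|f^\circ\|\le2\|f\|$. Let $P$ be uniformly distributed on the simplex $\Delta_S$ of distributions supported on $S$. For $h>0$ define
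$$\Psi_h(f)=f(\mathcal G)\delta_o+\mathbb E\,\frac{\Phi(P+hf^\circ)-P}{h}.$$
Then $\Psi_h(0)=0$, and $\Psi_h(f)\ge0$ outside $S$. On any bounded set, $\Psi_h$ is $\lambda$-Lipschitz once $h$ is small. By Arzelà–Ascoli, $\Psi_h$ converges locally uniformly along some sequence $h\to0$. The limit $\Psi$ is $\lambda$-Lipschitz everywhere, vanishes at $0$, and takes values that are nonnegative outside $S$.

Let $v$ be supported on $S$. Fix $f$ and put $\psi_h(u)=(\Phi(u+hf^\circ)-u)/h$. Direct substitution gives
$$\Psi_h(f+v)-\Psi_h(f)-v=\mathbb E\,\psi_h(P+hv^\circ)-\mathbb E\,\psi_h(P).$$
For small $h$, we have $\|\psi_h\|\le A\|f^\circ\|$ on $\Delta_S$, and $\|\psi_h\|\le A\|f^\circ+v^\circ\|+\|v^\circ\|$ on $\Delta_S+hv^\circ$. Since $v^\circ$ is parallel to $\Delta_S$, the total variation distance between $P+hv^\circ$ and $P$ tends to zero. Therefore
$$\Psi(f+v)=\Psi(f)+v.\tag{3}$$

Set $W=\Psi(Z)$, which gives property 2. Convolve $\Psi$ with smooth probability densities of shrinking support. This gives smooth $\lambda$-Lipschitz maps $\Psi^{(j)}$ that satisfy (3) and converge uniformly to $\Psi$.

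The operators $T_j=\mathbb E[D\Psi^{(j)}(Z)]$ have property 1. Integration by parts in $\xi_i$ gives
$$T_jg_i=\mathbb E\big[\partial_{\xi_i}\Psi^{(j)}(Z)\big]=\mathbb E\big[\sigma_i\Psi^{(j)}(Z)\big].$$
Any subsequential limit $T$ of the $T_j$ has properties 1 and 3. $\square$

We use two further facts in both lower bounds.

**Noise size.** The variable $\xi^*=\max_i|\xi_i|$ is the maximum of $N$ independent unit exponentials. It has mean $\sum_{i\le N}1/i$ and variance $\sum_{i\le N}1/i^2$. Thus
$$\big(\mathbb E(\xi^*)^2\big)^{1/2}\le3+\ln N.\tag{4}$$

**Smaller grids.** A normalizer on a grid induces one on every grid with shorter sides. Pad the input with zeros, normalize, and move the output mass into the smaller grid by capping each coordinate. Padding preserves the range norm. Capping does not increase it, since the preimage of a range is a range. So neither the global Lipschitz constant nor the one near $\Delta$ increases.

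## Appendix C: Proof of Theorem 2

Let $L$ be large and $B=L^7$. We work on $[2^L]\times[B^L]$ and show that $\lambda\ge L/10$.

**The support.** The *level-$i$ intervals* of the first axis are its $2^i$ consecutive blocks of equal length. The *level-$j$ intervals* of the second axis are its $B^j$ consecutive blocks of equal length. For $0\le i\le L$, an *$i$-tile* is a product $I\times J$ with $I$ of level $i$ and $J$ of level $L-i$. Let $S$ consist of the coordinatewise smallest cell of every tile.

For an $i$-tile $R=I\times J$ with $i<L$, split $I$ into its left half $I^-$ and right half $I^+$. Put
$$\chi_R=\mathbf 1_{I^+\times J}-\mathbf 1_{I^-\times J}.$$
Apply Lemma 1 to the arrays $g_R$ defined by $\bar g_R=\chi_R$. There are at most $LB^L$ such tiles, and each cell lies in $L$ of them. By (1) and (4),
$$(\mathbb E\|W\|^2)^{1/2}=O(\lambda L^2\log L).\tag{5}$$

Define $\bar T$ by $\bar T\bar f=\overline{Tf}$. By (1), its norm on $\ell_\infty$ is at most $4\lambda$. A function that is constant on each $i$-tile is the cumulative function of an array supported on $S$. Hence $\bar T\mathbf 1_R=\mathbf 1_R$ for every tile $R$.

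**The staircase.** Let $R_i(z)$ be the $i$-tile containing $z$. Put
$$U_z=\sum_{i=0}^L\mathbf 1_{R_i(z)}-\sum_{i=0}^{L-1}\mathbf 1_{R_i(z)\cap R_{i+1}(z)}.$$
For every cell $z'$, the indices $i$ with $z'\in R_i(z)$ are consecutive. So $U_z$ takes only the values $0$ and $1$. Averaging $(\bar TU_z)(z)$ over $z$ gives
$$4\lambda\ge L+1-\sum_{i=0}^{L-1}\tau_i,\qquad\tau_i=\operatorname{avg}_z\big(\bar T\mathbf 1_{R_i(z)\cap R_{i+1}(z)}\big)(z).\tag{6}$$

**Each $\tau_i$ is close to $1/2$.** For $R=R_i(z)$ we have $\mathbf 1_{R\cap R_{i+1}(z)}=\frac12(\mathbf 1_R+\chi_R(z)\chi_R)$. Property 3 therefore gives
$$2\tau_i-1=\operatorname{avg}_R\mathbb E[\sigma_Ru_R],\qquad u_R=\operatorname{avg}_{z\in R}\chi_R(z)\bar W(z),$$
where $R$ runs over the $i$-tiles. For $R=I\times J$,
$$u_R=\tfrac12\operatorname{avg}_{x\in I^-,\,x'\in I^+,\,y\in J}W\big((x,x']\times[0,y]\big).$$
In particular $|u_R|\le\|W\|/2$.

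Fix $I$ of level $i$ and an interval $J'$ of level $L-i-1$. Every cell of $S$ in $I\times J'$ has first coordinate $\min I$ or second coordinate $\min J'$. The first case holds if it comes from an $i'$-tile with $i'\le i$, and the second if $i'>i$.

Thus $W\ge0$ on $(x,x']\times(y,y']$ whenever $x,x'\in I$ and $y,y'\in J'$. List the $B$ tiles of type $i$ inside $I\times J'$ from bottom to top, and index their values and signs by $1,\dots,B$. It follows that $u_1\le\dots\le u_B$. Summation by parts gives
$$\Big|\sum_{b=1}^B\sigma_bu_b\Big|\le\big(|u_B|+u_B-u_1\big)\max_b|\sigma_1+\dots+\sigma_b|\le\tfrac32\|W\|\max_b|\sigma_1+\dots+\sigma_b|.$$
By Doob's inequality, the last maximum has second moment at most $4B$. Cauchy–Schwarz and (5) now yield
$$|2\tau_i-1|\le3B^{-1/2}(\mathbb E\|W\|^2)^{1/2}=O(\lambda L^{-3/2}\log L).$$

**Conclusion.** For large $L$ we obtain $\sum_i\tau_i\le L/2+\lambda$. Then (6) gives $\lambda\ge L/10$. Our grid fits inside $[c]\times[c']$ when
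$$L=\left\lfloor\min\left\{\log_2c,\ \frac{\log_2c'}{7\log_2\log_2c'}\right\}\right\rfloor.$$
Bounded values of $L$ are covered by $A^*\ge1$. $\square$

## Appendix D: Proof of Theorem 3

Let $m$ be large. Put $\ell=100m$, $n=\ell m$ and $H=\lceil n^2\ln^2n\rceil$. We work on $[n^2]\times[n^2]\times[2H]$ and show that $\lambda\ge\sqrt m/78$.

**A sign matrix.** There are signs $s_{ji}\in\{\pm1\}$, for $j\in[\ell]$ and $i\in[m]$, such that
$$\frac1\ell\sum_j\Big|\sum_is_{ji}x_i\Big|\ge\frac12\|x\|_2\qquad\text{for all }x\in\mathbb R^m.\tag{7}$$
To see this standard fact, choose the signs at random. For a unit vector $x$, Khintchine's inequality shows that the left side has mean at least $1/\sqrt2$. By symmetrization and contraction [16], its largest shortfall from the mean, over all unit vectors, has expectation at most $2\sqrt{m/\ell}=1/5$. Finally, $1/\sqrt2-1/5>1/2$.

**The support.** For each $j$, choose a bijection $\pi_j:[m]\to\{jm,\dots,jm+m-1\}$ that places the indices with $s_{ji}=+1$ first. In the *base square* $[n]^2$, define the cells
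$$a_{ji}=(\pi_j(i),\pi_j(i)),\qquad b_{ji}=(\pi_j(i),\pi_{j+1}(i)),$$
with $j+1$ taken modulo $\ell$. Let $S_0$ be the set of these cells. Every row and column of the base square contains exactly two of them: either $a_{ji}$ and $b_{ji}$, or $b_{ji}$ and $a_{j+1,i}$.

Tile each of the $2H$ layers of the grid by $n^2$ copies of the base square. Let $S$ be the union of all copies of $S_0$.

**The noise.** Call an array $\mu$ on the base square *balanced* if all its row and column sums vanish. For $w\in[n-1]^2$, let $e_w$ be the array with $\bar e_w=\mathbf 1_{\{w\}}$. These arrays form a basis of the balanced arrays, with $\mu=\sum_w\bar\mu(w)e_w$.

For $t\in[H]$ and balanced $\mu$, let $J_t\mu$ equal $\mu$ on every copy in layer $2t$, equal $-\mu$ on every copy in layer $2t+1$, and vanish elsewhere. Its cumulative function is $\bar\mu(x\bmod n,\,y\bmod n)$ on layer $2t$ and zero on all other layers. Hence $\|J_t\mu\|\le8\|\bar\mu\|_\infty$.

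Apply Lemma 1 to the arrays $J_te_w$. Their cumulative functions have disjoint supports, so $\|Z\|\le8\xi^*$. By (4),
$$(\mathbb E\|W\|^2)^{1/2}=O(\lambda\log n).\tag{8}$$

**Three estimates.** Let $Q_tf$ be the base array obtained by averaging $f$ over the $n^2$ copies in layer $2t$. For a subset $R$ of the base square, define a linear functional on balanced arrays by
$$\nu_R(\mu)=\frac1H\sum_{t\in[H]}(Q_tTJ_t\mu)(R).$$
It is additive in $R$. For a single cell $z$ we write $\nu_z$. We use the norm
$$\|\nu\|_*=\sup_{\|\bar\mu\|_\infty\le1}|\nu(\mu)|=\sum_w|\nu(e_w)|.$$

*(i) If $R$ is a range, then $\|\nu_R\|_*\le8\lambda$.* Each copy of $R$ is a range of the grid, and $\|TJ_t\mu\|\le8\lambda\|\bar\mu\|_\infty$.

*(ii) If $R$ is a full row or column, then $\|\nu_R\|_*\le8\lambda/n$.* The $n^2$ copies of $R$ in one layer join into $n$ full lines, each of which is a range.

*(iii) If $R$ is a range disjoint from $S_0$, then $\|\nu_R\|_*\le\lambda/n$.* Let $\|\bar\mu\|_\infty\le1$. Property 3 gives
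$$\nu_R(\mu)=\frac1H\sum_t\mathbb E[X_tY_t],\qquad X_t=\sum_w\bar\mu(w)\sigma_{tw},\qquad Y_t=(Q_tW)(R).$$
Each copy of $R$, extended through all layers, is a range on which $W\ge0$. Thus $Y_t\ge0$ and $\sum_tY_t\le\|W\|$. Hoeffding's inequality and a union bound give $\mathbb E\max_tX_t^2=O(n^2\log n)$. By Cauchy–Schwarz and (8),
$$|\nu_R(\mu)|\le\frac1H\,\mathbb E\big[\|W\|\max_t|X_t|\big]=O\Big(\frac{\lambda n\log^{3/2}n}{H}\Big).$$
This is at most $\lambda/n$ for large $m$.

**The functionals along a cycle nearly agree.** A row or column consists of two cells $z,z'\in S_0$ and at most three ranges disjoint from $S_0$. By (ii) and (iii), $\|\nu_z+\nu_{z'}\|_*\le11\lambda/n$. Apply this to the pair $a_{ji},b_{ji}$ and to the pair $b_{ji},a_{j+1,i}$, and subtract:
$$\|\nu_{a_{j+1,i}}-\nu_{a_{ji}}\|_*\le22\lambda/n.$$
Write $\varphi_i=\nu_{a_{0i}}$. Summing over at most $\ell$ steps gives
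$$\|\nu_{a_{ji}}-\varphi_i\|_*\le22\lambda/m.\tag{9}$$

**Signed sums of the $\varphi_i$ are small.** Fix $j$. The cells $a_{ji}$ with $s_{ji}=+1$ form the diagonal of a square range, and so do those with $s_{ji}=-1$. The off-diagonal parts of these two squares avoid $S_0$, because every $b$-cell lies outside the diagonal $m\times m$ blocks. These parts split into at most $2m\le n$ row segments.

By (i) and (iii), $\|\sum_is_{ji}\nu_{a_{ji}}\|_*\le17\lambda$. Together with (9), this gives
$$\Big\|\sum_is_{ji}\varphi_i\Big\|_*\le39\lambda\qquad\text{for every }j.\tag{10}$$

**Each $\varphi_i$ is large.** The array $\mu_i=\sum_j(\delta_{a_{ji}}-\delta_{b_{ji}})$ is balanced, and
$$\bar\mu_i(x,y)=\sum_{j:\,\pi_j(i)\le x}\big(\mathbf 1[\pi_j(i)\le y]-\mathbf 1[\pi_{j+1}(i)\le y]\big).$$
The sum runs over an initial segment of indices, so it telescopes and $\|\bar\mu_i\|_\infty\le1$. Since $J_t\mu_i$ is supported on $S$, we have $Q_tTJ_t\mu_i=\mu_i$. Therefore $\varphi_i(\mu_i)=1$, and $\|\varphi_i\|_*\ge1$.

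**Conclusion.** Average (10) over $j$, and apply (7) to the vector $(\varphi_i(e_w))_i$ for each $w$:
$$39\lambda\ \ge\ \frac12\sum_w\Big(\sum_i\varphi_i(e_w)^2\Big)^{1/2}\ \ge\ \frac1{2\sqrt m}\sum_i\|\varphi_i\|_*\ \ge\ \frac{\sqrt m}2.$$
All sides of our grid are $O(m^4\log^2m)$. It therefore fits inside $[c]^3$ for some $m=\Theta(c^{1/4}/\log^{1/2}c)$. For $d>3$, give the remaining sides length one. $\square$

## Appendix E: Proof of Proposition 1

Let $\mathcal N$ be the set of arrays whose cumulative values all lie in $\big[\frac{-q}{1-2q},\frac{1-q}{1-2q}\big]$. It is a neighborhood of $\Delta$. In cumulative coordinates, the possible raw estimates form a lattice of mesh $\eta$ in $\mathcal N$.

Appendices C and D use the Lipschitz property only near $\Delta$. Hence there are distinct $f,f'\in\mathcal N$ with $\|\Phi(f)-\Phi(f')\|=\Omega(a)\|f-f'\|$. By continuity, both can be taken to be lattice points once $n$ is large.

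They are joined by $\|\bar f-\bar f'\|_\infty/\eta\le\|f-f'\|/\eta$ steps, each changing at most one bit per group. One of these steps changes the output by $\Omega(a\eta)$. $\square$

## Appendix F: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** By construction $G_0\le G_1\le\dots\le G_c=G_0+1$, so the output is a distribution. If $f\in\Delta$, then $G=F$.

Take two inputs $f,f'$. The numbers $F_x-F'_x$ lie in an interval of length $\|f-f'\|$. Each $G_x$ is a minimum of terms of the form $F_y$ plus a constant. So the numbers $G_x-G'_x$ lie in the same interval. The change in any output response is a difference of two of them, and is therefore at most $\|f-f'\|$. Suffix minima give the running time. $\square$

**Proof of Theorem 5.**

*The output is a distribution.* We show that $u(y)=G_r(y)-G_l(y)$ is nondecreasing at every node $(l,r)$ of the recursion. This holds at the root. By (2),
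$$G_m-G_l=\phi(u),\qquad G_r-G_m=u-\phi(u),\qquad\text{where }\phi(s)=\min_t\max\{\alpha_t,s-\beta_t\}.$$
The function $\phi$ is nondecreasing and $1$-Lipschitz, whatever the values of $\alpha_t$ and $\beta_t$. So both $\phi(s)$ and $s-\phi(s)$ are nondecreasing, and the claim passes to both children. At the leaves it says that all cell masses are nonnegative. Their sum is $G_c(c')-G_c(0)=1$.

*Distributions are fixed.* Let $f\in\Delta$. We show by induction that $G_x(y)=f([0,x)\times[0,y))$. This holds for $x=0$ and $x=c$. If it holds for $l$ and $r$, then $u(y)=\alpha_y+\beta_y$.

Both $\alpha$ and $\beta$ are nondecreasing. For $t\ge y$ we have $\alpha_t\ge\alpha_y$. For $t\le y$ we have $u(y)-\beta_t\ge\alpha_y$. At $t=y$ both terms equal $\alpha_y$. Hence $\phi(u(y))=\alpha_y$, which is the claim for $m$.

*Amplification.* Let $\|f-f'\|=\eta$. By Theorem 4, the values of $G_c-G'_c$ lie in an interval of length $\eta$. This interval contains $G_c(0)-G'_c(0)=0$, so it also contains the values of $G_0-G'_0$.

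Each $\alpha_t$ and $\beta_t$ is a raw response and changes by at most $\eta$. Suppose that $G_l-G'_l$ and $G_r-G'_r$ take values in $[a,b]$. Then (2) shows that $G_m-G'_m$ takes values in $[a-\eta,b+\eta]$.

There are $\lceil\log_2c\rceil$ levels of splits. So all values of $G-G'$ lie in one interval of length $(2\lceil\log_2c\rceil+1)\eta$. The change in an output response is the sum of two such values minus two others. It is at most twice that length.

*Running time.* We have
$$\phi(s)=\min\Big\{\min_{t:\,\alpha_t+\beta_t\ge s}\alpha_t,\ \ s-\max_{t:\,\alpha_t+\beta_t<s}\beta_t\Big\},$$
where a term with an empty index set is omitted. Sort the indices by $\alpha_t+\beta_t$ and store running extrema. Each evaluation of $\phi$ is then one binary search. There are $c-1$ splits, each with one sort and $c'+1$ evaluations. $\square$

## Appendix G: Proofs of Theorem 6 and Proposition 2

**Proof of Theorem 6.** Apply $\Phi_1$ to every 1-D grid and $\Phi_2$ to every 2-D grid. We then correct the marginals of each 2-D grid by the standard copula construction [17]. Write $g=g_2$.

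Spread the mass of each cell of a normalized 2-D grid uniformly over its unit square. Let $C$ be the resulting continuous distribution function on $[0,g]^2$. Like every bivariate distribution function, it satisfies
$$|C(s,t)-C(s',t')|\le|C(s,g)-C(s',g)|+|C(g,t)-C(g,t')|.\tag{11}$$

Let $a_x$ and $b_y$ be the masses of the first $x$ and first $y$ coarse cells in the two normalized 1-D grids. Choose $0=s_0\le\dots\le s_g=g$ and $0=t_0\le\dots\le t_g=g$ with $C(s_x,g)=a_x$ and $C(g,t_y)=b_y$. Give cell $(x,y)$ the mass that $C$ assigns to $[s_x,s_{x+1}]\times[t_y,t_{y+1}]$.

The result is a distribution with the required marginals. By (11), it does not depend on the choice of $s_x$ and $t_y$. For a valid input we may take $s_x=x$ and $t_y=y$, so the input is fixed.

Let $K=4\lceil\log_2g\rceil+2$. For two inputs at distance at most $\eta$, we have $|a_x-a'_x|\le\eta$ and $|b_y-b'_y|\le\eta$. Also $\|C-C'\|_\infty\le K\eta$, since $C$ interpolates its values at integer points bilinearly. Applying (11) to $C'$ gives
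$$|C(s_x,t_y)-C'(s'_x,t'_y)|\le K\eta+|C'(s_x,g)-a'_x|+|C'(g,t_y)-b'_y|\le(3K+2)\eta.$$
A response involves four such values, and $4(3K+2)=48\lceil\log_2g\rceil+32$. $\square$

**Proof of Proposition 2.** In cumulative coordinates, the map is the Euclidean projection onto a convex set. If $p,p'$ are the outputs for $f,f'$, then (1) gives
$$\|p-p'\|\le2^d\|\bar p-\bar p'\|_2\le2^d\|\bar f-\bar f'\|_2\le2^d\sqrt k\,\|f-f'\|.\qquad\square$$
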